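# Active Set Ordering Revisited: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the $\mathcal O(\sqrt{T\beta_T\gamma_T})$ regret bound for the *mean prediction* (MP) algorithm of Nguyen, Gupta, Venkatesh, Low, and Jaillet. One observation replaces their analysis of orderings: MP never samples an input whose confidence interval lies strictly inside that of its rival. The theorem as stated then needs no self-normalized concentration inequality, only a bound on scalar Gaussian random walks. A known application of Bayes' rule makes the bound independent of the domain size when the confidence parameter is correctly scaled. Our proof also covers small noise variances, for which the confidence lemma used in the original proof can fail.

## 1 Introduction

When a blackbox function is costly to evaluate, we may wish to find its $k$ best inputs without learning it everywhere, e.g., the most polluted sites in a lake. Nguyen et al. [11] call this problem *active set ordering* and solve it with the *mean prediction* (MP) algorithm, which is based on a *Gaussian process* (GP). Their main result [11, Theorem 4.4] bounds the cumulative regret of MP for four sampling rules.

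Their proof bounds the regret of both orientations of a pair, identifies the better orientation, checks transitivity, treats the four rules in turn, and lifts these facts to sets. It also imports a bound on the sum of posterior standard deviations and a confidence bound from Chowdhury and Gopalan [2]. The latter rests on an infinite-dimensional self-normalized inequality, proved by a double mixture construction.

Several of our ingredients come from the bandit literature. The most ambiguous pair is due to LUCB [6], and sampling its more uncertain member is analyzed in [4, 5, 12]. The determinant bound on summed variances is that of [13]. Per-input noise sequences and dyadic union bounds are standard [9], and confidence regions built from per-input deviations appear in [7]. Lemma 4.3 and its proof are from Kirschner et al. [8], who use the prior-posterior ratio [10, 15] to obtain a bound of the type introduced in [1].

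Our contribution is a proof that needs neither the ordering lemmas of [11] nor the results of [2]. We handle all four rules at once (Sec. 3), bound the regret by one chain of inequalities (Sec. 4.1), and reduce the estimation error to scalar random walks by one use of Cauchy–Schwarz (Sec. 4.2). This proves the theorem as stated (Sec. 4.3). Beyond linear algebra and Gaussian conditioning, we use only *Ville's inequality* [14]: a nonnegative martingale $(M_t)$ that starts at 1 satisfies $P(\sup_t M_t\ge c)\le 1/c$ for every $c>0$.

## 2 Preliminaries and Problem Statement

### 2.1 Top-k Set

Let $f:\mathcal X\to\mathbb R$, where $|\mathcal X|=n$, and let $1\le k<n$. At iteration $t$, an algorithm predicts a set $\mathcal S_t$ of $k$ inputs, samples an input $x_t$, and observes $y_t$. With $[a]_+\triangleq\max(0,a)$, its regret is

$$r_t\triangleq\max_{x\in\mathcal S_t,\ x'\notin\mathcal S_t}[f(x')-f(x)]_+,\qquad R_{T,k}\triangleq\sum_{t=1}^T r_t .$$

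Note that $r_t\le\Delta\triangleq\max f-\min f$.

The $j$-th evaluation of $x$ returns $f(x)+\sigma_n\xi_{x,j}$, where $\sigma_n>0$ and the $\xi_{x,j}$ are independent standard Gaussians. This places all sampling sequences on one probability space. A strategy is *non-anticipating* if it chooses $x_t$ from earlier observations and independent randomness. For such a strategy, this is the usual model: given the past and $x_t$, we have $y_t\sim\mathcal N(f(x_t),\sigma_n^2)$ [9, Sec. 4.6].

### 2.2 Gaussian Process

As in [11], $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $K$. Let $\kappa\triangleq\max_xK(x,x)$. We assume $\kappa>0$, since otherwise $f=0$.

Taking coordinates in an orthonormal basis of the finite-dimensional span of the functions $K(\cdot,x)$ gives

$$K(x,x')=\phi(x)^\top\phi(x'),\qquad f(x)=\phi(x)^\top\theta,\qquad\|\theta\|\le B .$$

The GP prior is the law of $\phi(\cdot)^\top\vartheta$ with $\vartheta\sim\mathcal N(0,I)$. Before iteration $t$, the posterior of $\vartheta$ is $\mathcal N(m_t,V_t^{-1})$, where

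$$V_t\triangleq I+\sigma_n^{-2}\sum_{s<t}\phi(x_s)\phi(x_s)^\top,\qquad m_t\triangleq\sigma_n^{-2}V_t^{-1}\sum_{s<t}y_s\phi(x_s).\tag{1}$$

Hence, the GP posterior mean and variance are $\mu_t(x)=\phi(x)^\top m_t$ and $\sigma_t^2(x)=\phi(x)^\top V_t^{-1}\phi(x)\le\kappa$. The maximum information gain is

$$\gamma_t=\max_{z_1,\dots,z_t\in\mathcal X}\frac12\log\det\Big(I+\sigma_n^{-2}\sum_{s=1}^t\phi(z_s)\phi(z_s)^\top\Big).\tag{2}$$

Inputs may repeat in (2), as they must for $\gamma_t$ to be defined when $t>n$.

### 2.3 Mean Prediction

Given a positive nondecreasing sequence $(\beta_t)$, let $w_t\triangleq\beta_t^{1/2}\sigma_t$, $u_t\triangleq\mu_t+w_t$, and $l_t\triangleq\mu_t-w_t$. For $\delta\in(0,1)$, the choice made in [11] is

$$\beta_t=\Big(B+\sigma_n\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}\Big)^2.\tag{3}$$

The score of a pair [11, Eq. (5)] is $[\min\{u_t(x')-l_t(x),\,u_t(x)-l_t(x')\}]_+$, that is,

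$$\rho_t(x,x')=\big[w_t(x)+w_t(x')-|\mu_t(x)-\mu_t(x')|\big]_+ .\tag{4}$$

MP takes $\mathcal S_t$ to be $k$ inputs with the largest $\mu_t$ and finds a pair $(\bar x_t,\bar x_t')$ maximizing $\rho_t$ over $\mathcal S_t\times\mathcal S_t^c$. It then samples a member of this pair by any of four rules:

1. the member with the larger $u_t$;
2. the member with the smaller $l_t$;
3. the member with the larger $w_t$;
4. whichever of the outputs of rules 1 and 2 has the smaller $w_t$.

Ties are broken arbitrarily, and the rule may change between iterations. We call any resulting sequence a *run* of MP.

## 3 Active Pairwise Ordering

By (4), the score of a pair exceeds the length of one member's interval $[l_t,u_t]$ exactly when that interval lies in the interior of the other. Such a member loses under every rule. This gives the following lemma (proof in Appendix A).

**Lemma 3.1.** *In every run of MP, $\rho_t(\bar x_t,\bar x'_t)\le2w_t(x_t)$ for all $t\ge1$.*

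## 4 Active Set Ordering

### 4.1 Regret

Let us call iteration $t$ *covered* if $|f(x)-\mu_t(x)|\le w_t(x)$ for all $x$. At a covered iteration, all $x\in\mathcal S_t$ and $x'\notin\mathcal S_t$ satisfy

$$
\begin{aligned}
f(x')-f(x)&\le w_t(x)+w_t(x')-\big(\mu_t(x)-\mu_t(x')\big)\\
&\le\rho_t(x,x')\le\rho_t(\bar x_t,\bar x'_t)\le2w_t(x_t).
\end{aligned}\tag{5}
$$

The four steps use coverage, $\mu_t(x)\ge\mu_t(x')$, the choice of the pair, and Lemma 3.1, respectively. Summing over $t$ gives a deterministic bound (proof in Appendix B).

**Lemma 4.1.** *If $U_T$ of the first $T$ iterations of a run are not covered, then*

$$R_{T,k}\le\sqrt{8(\kappa+\sigma_n^2)\,T\beta_T\gamma_T}+\Delta U_T .$$

### 4.2 Prediction Error

It remains to count the uncovered iterations. Let $E_t\triangleq(\theta-m_t)^\top V_t(\theta-m_t)$. Cauchy–Schwarz gives $|f(x)-\mu_t(x)|\le E_t^{1/2}\sigma_t(x)$, so

$$E_t\le\beta_t\quad\Longrightarrow\quad\text{iteration }t\text{ is covered.}\tag{6}$$

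Grouping the noise by input shows that $E_t$ grows at most like $\log\log t$ (proof in Appendix C).

**Lemma 4.2.** *With probability at least $1-\delta$, for all sampling sequences and all $t\ge1$,*

$$E_t\le B^2+h_t,\qquad h_t\triangleq4n\log\frac{4n(\log_2 2t)^2}{\delta}.$$

Since (3) grows at least like $\log t$, this suffices for the theorem as stated in [11]. For a bound with no explicit dependence on $n$, we use the following lemma in its place (proof in Appendix D).

**Lemma 4.3** ([8]). *For any non-anticipating strategy, with probability at least $1-\delta$, for all $t\ge1$,*

$$E_t\le b_t\triangleq B^2+2\gamma_{t-1}+2\log(1/\delta).$$

### 4.3 Cumulative Regret

Part (a) below is [11, Theorem 4.4] with explicit constants, and part (b) is its uniform version (proof in Appendix E).

**Theorem 4.4.** *Let $\delta\in(0,1)$ and $\sigma_n>0$.*

*(a) Let $\beta_t$ be given by (3). There is a finite $t_0$, depending only on $n,\kappa,\sigma_n,\delta$, such that with probability at least $1-\delta$, for all $T\ge1$ and all runs of MP,*

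$$R_{T,k}\le\sqrt{8(\kappa+\sigma_n^2)\,T\beta_T\gamma_T}+\Delta t_0=\mathcal O\big(\sqrt{T\beta_T\gamma_T}\big).$$

*(b) Let $(\beta_t)$ be nondecreasing with $\beta_t\ge b_t$. For any non-anticipating choice of rules and ties, with probability at least $1-\delta$, for all $T\ge1$,*

$$R_{T,k}\le\sqrt{8(\kappa+\sigma_n^2)\,T\beta_T\gamma_T}.$$

*Part (b) applies to (3) when $\sigma_n\ge1$. It applies for every $\sigma_n>0$ if the factor $\sigma_n$ is deleted from (3).*

*Remark 4.5 (Small noise).* The confidence bound [2, Theorem 2] is stated for the regularizer $1+2/T$, whereas [11, Lemma 2.2] uses it with the regularizer $\sigma_n^2$. This change requires rescaling the noise term, as the corrected version of [3] also points out. Appendix F shows that [11, Lemma 2.2] can fail at $\sigma_n=0.1$, and that no regret bound $C\sqrt{T\beta_T\gamma_T}$ with $C$ independent of $\delta$ then holds under (3). Hence, the additive term in (a) cannot be dropped in general. We do not claim that our $t_0$ is the smallest possible. Whenever the confidence event used in [11] does occur, $U_T=0$ and Lemma 4.1 gives the bound with no additive term.

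*Remark 4.6 (Pairwise and multiple set ordering).* The case $n=2$ is [11, Theorem 3.7]. Moreover, (5) remains valid if $(\bar x_t,\bar x'_t)$ maximizes $\rho_t$ over a larger family of pairs. Therefore, Theorem 4.4 holds simultaneously for all the top-$k_i$ sets estimated by [11, Algorithm 2].

## 5 Conclusion

The regret bound of MP follows from three elementary facts: the sampled interval is never strictly nested in its rival, the sampled variances are controlled by a determinant, and the intervals cover $f$ at all but a bounded number of iterations. With a correctly scaled confidence parameter, they cover $f$ at every iteration with high probability.

## A Proof of Lemma 3.1

Let $z$ be the member of the pair other than $x_t$. If $\rho_t(x_t,z)>2w_t(x_t)$, then (4) gives

$$w_t(z)-w_t(x_t)>|\mu_t(z)-\mu_t(x_t)| .$$

Thus, $z$ has strictly larger $u_t$, smaller $l_t$, and larger $w_t$. Rules 1–3 all return $z$, and hence so does rule 4. This contradicts the choice of $x_t$. ∎

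## B Proof of Lemma 4.1

Let $v_t\triangleq\sigma_t^2(x_t)\le\kappa$. The rank-one update in (1) gives $\det V_{t+1}=(1+v_t/\sigma_n^2)\det V_t$. Using $\log(1+a)\ge a/(1+a)$ and then (2),

$$\sum_{t\le T}\frac{v_t}{\kappa+\sigma_n^2}\le\sum_{t\le T}\log\Big(1+\frac{v_t}{\sigma_n^2}\Big)=\log\det V_{T+1}\le2\gamma_T .$$

By (5), a covered iteration $t\le T$ has $r_t\le2\sqrt{\beta_Tv_t}$. By Cauchy–Schwarz, the covered iterations contribute at most

$$2\sqrt{T\beta_T\textstyle\sum_{t\le T}v_t}\le\sqrt{8(\kappa+\sigma_n^2)T\beta_T\gamma_T}.$$

Every other iteration contributes at most $\Delta$. ∎

## C Proof of Lemma 4.2

Let $Z_x(N)\triangleq\xi_{x,1}+\dots+\xi_{x,N}$. Fix a sampling sequence and an iteration $t$. Let $N_x$ count the evaluations of $x$ before $t$, and let $e\triangleq\theta-m_t$. With sums taken over the inputs having $N_x>0$, (1) gives

$$V_te=\theta-\sigma_n^{-1}\sum_xZ_x(N_x)\phi(x),\qquad E_t=\|e\|^2+\sigma_n^{-2}\sum_xN_x\big(\phi(x)^\top e\big)^2 .$$

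Therefore, by Cauchy–Schwarz,

$$E_t=\theta^\top e-\sum_x\frac{Z_x(N_x)}{\sqrt{N_x}}\cdot\frac{\sqrt{N_x}\,\phi(x)^\top e}{\sigma_n}\le\Big(B^2+\sum_x\frac{Z_x(N_x)^2}{N_x}\Big)^{1/2}E_t^{1/2}.\tag{7}$$

Next, for $a>0$ and an integer $L\ge1$, apply Ville's inequality to the martingales $\exp(\pm\lambda Z_x(N)-\lambda^2N/2)$ with $\lambda=a/L$. This yields

$$P\Big(\max_{N\le L}|Z_x(N)|\ge a\Big)\le2\exp\big(-a^2/(2L)\big).$$

Take $L=2^j$ and $a^2=2^{j+1}\log(4nj^2/\delta)$. Over all $x$ and $j\ge1$, these events have total probability at most $\sum_j\delta/(2j^2)<\delta$. They do not depend on the sampling sequence.

Suppose none of them occurs. For $1\le N\le t$, choose $j$ with $2^{j-1}\le N<2^j$. Then $j\le\log_2 2t$, so

$$Z_x(N)^2/N\le4\log(4nj^2/\delta)\le h_t/n .$$

Substituting into (7) gives $E_t\le B^2+h_t$. ∎

## D Proof of Lemma 4.3

Let $p_t$ and $g$ be the densities of $\mathcal N(m_t,V_t^{-1})$ and $\mathcal N(0,\sigma_n^2)$, and let $M_t\triangleq p_1(\theta)/p_t(\theta)$. By Bayes' rule,

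$$\frac{M_{t+1}}{M_t}=\frac{q_t(y_t)}{g(y_t-f(x_t))},\qquad q_t(y)\triangleq\int g\big(y-\phi(x_t)^\top\vartheta\big)\,p_t(\vartheta)\,d\vartheta .$$

Given the past and $x_t$, the denominator is the true density of $y_t$, so the ratio has conditional mean $\int q_t=1$. Thus, $(M_t)$ is a nonnegative martingale with $M_1=1$. By the Gaussian density formula and Ville's inequality, with probability at least $1-\delta$, for all $t$,

$$E_t-\|\theta\|^2-\log\det V_t=2\log M_t\le2\log(1/\delta).$$

Finally, $\|\theta\|\le B$, and $\log\det V_t\le2\gamma_{t-1}$ by (2). ∎

## E Proof of Theorem 4.4

(a) Repeating an input with $K(x,x)=\kappa$ in (2) shows that (3) satisfies

$$\beta_t-B^2\ge2\sigma_n^2\gamma_{t-1}\ge\sigma_n^2\log\big(1+(t-1)\kappa/\sigma_n^2\big).$$

Let $t_0$ be the number of $t\ge1$ for which the right-hand side is less than $h_t$. It is finite because $h_t=\mathcal O(\log\log t)$. On the event of Lemma 4.2, (6) gives $U_T\le t_0$ for all $T$ and all runs, and Lemma 4.1 gives the inequality. The constant $\Delta t_0$ is absorbed into $\mathcal O(\cdot)$ because $T\beta_T\gamma_T\ge\beta_1\gamma_1>0$.

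(b) On the event of Lemma 4.3, (6) gives $U_T=0$ for all $T$, and Lemma 4.1 applies. Both stated choices of $\beta_t$ are at least $b_t$, since $(B+c)^2\ge B^2+c^2$ for $c\ge0$. ∎

## F Example for Remark 4.5

This example is not used in the proof of Theorem 4.4. Let $\mathcal X=\{0,1\}$, $K(x,x')=xx'$, $f(x)=x$, $B=k=1$, and $\sigma_n=0.1$. Fix a large $T$, set $\delta=1/T$, and run MP with (3) and rule 1. Since $2\gamma_{T-1}=\log(1+100(T-1))$, we have $\beta_T=(0.03+o(1))\log T$.

Input 0 always has $\mu_t(0)=u_t(0)=0$, and sampling it leaves the posterior unchanged. MP first samples input 1. Until it samples input 1 again,

$$u_t(1)=\frac{y_1+0.1\sqrt{1.01\,\beta_t}}{1.01}.$$

Consider the event $y_1<-0.1\sqrt{1.01\,\beta_T}$, i.e., $\xi_{1,1}<-10-\sqrt{1.01\,\beta_T}$. Its probability is $T^{-0.01515+o(1)}$, which exceeds $\delta$ for large $T$.

On this event, induction gives $\mu_t(1)<u_t(1)<0$ for $2\le t\le T$. At these iterations, the interval of input 1 misses $f(1)=1$, and MP both predicts and samples input 0. Hence, $R_{T,1}\ge T-1$ with probability greater than $\delta$, whereas $\sqrt{T\beta_T\gamma_T}=\mathcal O(\sqrt T\log T)$. ∎
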